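\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tikz}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}

\title{When Is a Fixed Priority Optimal\\ in a Stochastic Queue with Delayed Returns?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider scheduling in the stochastic Erlang-R queue, where a served job of class $i$ comes back with probability $r_i$ after an exponential delay with rate $\gamma_i$. For a two-class fluid model, Feng, Hu and Kuang found that the effective return rates $\kappa_i=r_i\gamma_i$ decide whether a fixed priority is optimal. We prove an exact counterpart for a closed system with preemption and any number of identical exponential servers. Call a policy \emph{universally optimal} if it minimizes the expected cumulative cost for every increasing congestion cost, horizon and initial state. With two classes, priority to class~1 is universally optimal if and only if $\kappa_1\le\kappa_2$ and $\gamma_1\ge\gamma_2$, that is, if and only if the return times are ordered in hazard rate. With three or more distinct return probabilities, no fixed priority is universally optimal once service is fast enough. Under the two-class condition, priority also stochastically minimizes the time to clear a backlog under arbitrary exogenous arrivals. For one nonpreemptive, nonidling server with general class-independent service times, it stochastically minimizes the queue at every service completion. The fluid condition alone is not sufficient, even for linear cost.
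\end{abstract}

\section{Introduction}

When patients, callers or clients may come back, the choice of whom to serve next also shapes future demand. \citet{feng2025} studied this choice in a fluid model with two classes that differ in their return probability $r_i$ and return rate $\gamma_i$. Taking $r_1<r_2$ and $\kappa_i=r_i\gamma_i$, they concluded that class 1 should always have priority if $\kappa_1\le\kappa_2$, and that no fixed priority is optimal otherwise.

We ask what is true in the queue that the fluid model approximates. A fluid backlog that has been cleared stays cleared. A stochastic queue empties and refills, so a job that returns early may find an idle server and avoid later congestion. An early return can therefore help the system, and it is no longer evident that the jobs most inclined to return should be served last. Classical index theory does not settle the question, because jobs that are away keep evolving without service.

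We work directly with the Markovian system, with $s$ servers and no scaling limit. We look for policies that are \emph{universally optimal}, meaning optimal for every initial state, every horizon, and every increasing cost of the total queue length that vanishes while a server is free. Such a policy simultaneously minimizes expected waiting, the expected time during which all servers are occupied, and the expected time above each crowding threshold.

Our main result determines when a fixed priority has this property; see Figure~\ref{fig:regions}. For a closed system with preemption, a common service rate and $r_1<r_2<\cdots$, we show:
\begin{enumerate}
\item With two classes, if $\kappa_1\le\kappa_2$ and $\gamma_1\ge\gamma_2$, priority to class 1 is universally optimal, for any number of servers and any service rate.
\item With two classes, if either inequality fails, no fixed priority is universally optimal.
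\item With three or more classes, no fixed priority is universally optimal when the service rate is sufficiently large.
\end{enumerate}
The positive result has counterparts for arbitrary exogenous arrivals, up to the time the backlog is cleared, and for a single nonpreemptive, nonidling server with general service times. The extra condition $\gamma_1\ge\gamma_2$ matters even for total expected holding cost: without it, the fluid prescription can be strictly suboptimal with six jobs.

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=1.25]
\fill[blue!10] (0,0)--(3,0)--(3,1.5)--cycle;
\fill[red!20] (0,0)--(3,1.5)--(3,3)--cycle;
\fill[black!7] (0,0)--(3,3)--(0,3)--cycle;
\draw[thick,->] (0,0)--(3.3,0) node[right]{$\gamma_1$};
\draw[thick,->] (0,0)--(0,3.3) node[left]{$\gamma_2$};
\draw (0,0)--(3,1.5) node[right]{$\kappa_1=\kappa_2$};
\draw (0,0)--(3,3) node[right]{$\gamma_1=\gamma_2$};
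\node[align=center] at (1,2.3) {\small Only the fluid\\ \small condition holds};
\node[right] at (3,2.25) {Priority to class 1 universally optimal};
\node[right] at (3,0.7) {Fluid condition fails};
\end{tikzpicture}
\caption{The two-class stochastic system, for fixed $r_1<r_2$}
\label{fig:regions}
\end{figure}

The central step is to show that an early return of a \emph{class 2} job never helps. The difficult states are those with a free server. No cost accrues there, so running all clocks forward amounts to lengthening the horizon, which cannot lower the cost. Advancing the services helps, so advancing the returns must hurt on average. An interchange inequality shows that a class 2 return hurts at least as much as a class 1 return, and hence it hurts. That inequality in turn relies on the claim being proved. We resolve the circularity by placing all the required inequalities in one linear system that preserves positivity.

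\section{Related Literature}

The first relevant line of work concerns exact optimality of priority rules. When feedback is instantaneous, the single-server problem is solved by the index rule of \citet{klimov1974}, which here would rank classes by $r_i$. When every job returns forever, one obtains the machine repair problem, in which a repairman with a common repair rate should favor the smallest failure rate \citep{derman1980,koole1996}. Utilization is instead maximized by favoring fast returns \citep{courcoubetis1984}, and this effect drives our six-job example. The closest exact result we know with both delays and departures is due to \citet{aspern2026}. For reentrant flow shops with unit operations and geometric numbers of passes, they show that favoring the fewest expected passes minimizes expected total completion time. Their delay is the same constant for all jobs, so return speed does not distinguish the classes. The general method of propagating value-function inequalities is standard \citep{koole2007}, and has been applied to two-class queues with abandonment by \citet{down2011}. What we add is a family of inequalities that is closed under delayed returns, together with the argument at states with a free server.

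The second line concerns service systems with returns. The Erlang-R model is due to \citet{yomtov2014}. Later work studies its multiclass equilibria \citep{barjesteh2021} and the control of return probabilities \citep{chan2025}, and \citet{huang2015} treat scheduling with feedback in heavy traffic. With delays, the scheduling problem is a restless bandit \citep{whittle1988}, for which general guarantees on priority rules are asymptotic \citep{verloop2016}. We take the question, the parametrization and the statistic $\kappa_i$ from \citet{feng2025}, but our proofs do not use their fluid theorem. To our knowledge, ours are the first exact scheduling results for a stochastic Erlang-R queue whose classes differ in both the probability and the speed of return.

\section{The Model}\label{sec:model}

There are $N\ge2$ classes, $s\ge1$ servers, finitely many initial jobs and no external arrivals. Service times are exponential with rate $\mu$ for every class. After service, a class $i$ job leaves with probability $1-r_i$. Otherwise it enters the \emph{return queue}, stays for an exponential time with rate $\gamma_i>0$, and rejoins the \emph{primary queue}. All these variables are independent. We assume $0<r_1<\dots<r_N<1$, and write
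\[
\kappa_i=r_i\gamma_i,\qquad \lambda_i=(1-r_i)\gamma_i .
\]

Let $q_i^p(t)$ be the number of class $i$ jobs in the primary queue, including those in service, and let $q_i^r(t)$ be the number in the return queue. Put $Q(t)=\sum_i q_i^p(t)$. An \emph{admissible policy} assigns $u_i(t)\le q_i^p(t)$ servers to class $i$, with $\sum_iu_i(t)\le s$. It may preempt, idle, randomize and use the whole history, including that of the return queues. A \emph{fixed priority policy} fills the servers according to a fixed ranking of the classes. For $N=2$, FP-$i$ denotes the one that ranks class $i$ first.

A \emph{congestion cost} is a nondecreasing function $c$ on $\{0,1,\dots\}$ with $c(k)=0$ for $k<s$. Examples are the number waiting, $(k-s)^+$, and the indicators $\one\{k\ge\ell\}$ for $\ell\ge s$. When $s=1$, the holding cost $c(k)=k$ of \citet{feng2025} is another. A policy is \emph{universally optimal} if it minimizes
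\begin{equation}\label{eq:obj}
\E\int_0^T c(Q(t))\,dt
\end{equation}
over admissible policies for every initial state, every $T$ and every congestion cost $c$. By mixing over $T$ or letting $T\to\infty$, such a policy also minimizes discounted and total costs.

\section{Main Results}

A job that has just been served is still away $t$ time units later with probability
\[
G_i(t)=1-r_i+r_ie^{-\gamma_it}.
\]
The fluid condition $\kappa_1\le\kappa_2$ is equivalent to $G_1\ge G_2$, the usual stochastic order; the substantive direction appears in the proof of the first lemma of \citet{feng2025}. The hazard rate $h_i=-G_i'/G_i$ satisfies
\[
\frac1{h_i(t)}=\frac1{\kappa_i}+\frac{1-r_i}{r_i}\int_0^te^{\gamma_i\sigma}\,d\sigma .
\]
It follows that $h_1\le h_2$ everywhere, or equivalently that $G_1/G_2$ is nondecreasing, if and only if
\begin{equation}\label{eq:H}
\kappa_1\le\kappa_2\quad\text{and}\quad\gamma_1\ge\gamma_2. \tag{H}
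\end{equation}
Necessity follows from $t=0$ and $t\to\infty$, and sufficiency from a termwise comparison. This stronger order is the one that governs the stochastic system.

\begin{theorem}\label{thm:main}
In the model of Section~\ref{sec:model}, the following hold for every $s\ge1$.
\begin{enumerate}
\item If $N=2$ and \eqref{eq:H} holds, FP-1 is universally optimal for every $\mu$.
\item If $N=2$ and \eqref{eq:H} fails, no fixed priority policy is universally optimal for any $\mu$.
\item If $N\ge3$, then for all sufficiently large $\mu$ no fixed priority policy is universally optimal.
\end{enumerate}
\end{theorem}

FP-1 ignores the return queues, so Part (1) also holds when the manager cannot see which jobs will come back. When the less likely returns are also the faster ones, the fluid dividing line is exact for linear cost.

\begin{corollary}\label{cor:linear}
Let $N=2$ and $\gamma_1\ge\gamma_2$. Let $c(k)=(k-s)^+$, or let $s=1$ and $c(k)=k$. Some fixed priority policy minimizes \eqref{eq:obj} for all initial states and all horizons if and only if $\kappa_1\le\kappa_2$.
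\end{corollary}

We next open the system. Let jobs of both classes join the primary queue according to any process that is independent of the services and returns and has finitely many arrivals in bounded intervals. Let $\tau=\inf\{t:Q(t)<s\}$ be the time at which the backlog is cleared.

\begin{theorem}\label{thm:open}
Let $N=2$ and assume \eqref{eq:H}. For every such arrival process, initial state and $T$, FP-1 stochastically minimizes $Q(T)\one\{\tau>T\}$. In particular, it stochastically minimizes $\tau$. This holds even among policies that know all arrivals in advance.
\end{theorem}

With one server, we can also dispense with exponential service and preemption. Consider the closed system with a server that is free at time $0$, in which the $k$th service lasts $\xi_k>0$ whichever job receives it. The sequence $(\xi_k)$ may have any law, provided it is independent of the returns. This includes i.i.d.\ service times with a general distribution common to both classes. Let $Y_k$ be the value of $Q$ just before the $k$th completion, with $Y_k=0$ if there are fewer than $k$ services.

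\begin{theorem}\label{thm:general}
Let $N=2$ and $s=1$, and consider nonpreemptive, nonidling policies. Under \eqref{eq:H}, nonpreemptive FP-1 stochastically minimizes each $Y_k$, and it minimizes $\E\int_0^\infty c(Q(t))\,dt$ for each congestion cost, from every initial state. If \eqref{eq:H} fails, then for each fixed priority there are a constant service time and an initial state for which it does not stochastically minimize some $Y_k$.
\end{theorem}

The negative results so far exploit a demanding notion of optimality. Our last result shows that the hypotheses of Theorem~\ref{thm:main}(1) cannot simply be dropped for linear cost either.

\begin{proposition}\label{prop:examples}
Consider the exponential, preemptive model with $s=1$ and $c(k)=k$.
\begin{enumerate}
\item Let $N=2$. For any $\gamma_1<\gamma_2$ and $r_2\in(0,1)$, there are $r_1\in(0,r_2)$, a rate $\mu$ and a state with six jobs from which FP-1 is not optimal for $T=\infty$, although $\kappa_1<\kappa_2$.
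\item There is a closed three-class system in which every pair $i<j$ satisfies $\kappa_i\le\kappa_j$ and $\gamma_i\ge\gamma_j$, but the ranking $1,2,3$ is not optimal for $T=\infty$.
\item There is a two-class system with Poisson arrivals that satisfies \eqref{eq:H}, in which FP-1 is not optimal for some finite $T$.
\end{enumerate}
\end{proposition}

Each example starts with a short queue and heavy demand on the way. Serving the class 2 job first starts its return clock earlier, so that its next visit is more likely to precede the congestion or to use capacity that would be lost. We do not determine the optimal policy in these cases, nor the exact region of optimality for linear cost when $\gamma_1<\gamma_2$.

\appendix

\section{Proof of Theorem \ref{thm:main}}

Section~\ref{sec:notation} encodes comparisons between states as polynomials. Section~\ref{sec:part1} proves that the comparisons we need have the right sign under \eqref{eq:H}. Sections~\ref{sec:part2} and~\ref{sec:part3} obtain the negative results from systems with a very large backlog.

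\subsection{Preliminaries}\label{sec:notation}

Identify a two-class state with the monomial $a^{q_1^p}\alpha^{q_1^r}b^{q_2^p}\beta^{q_2^r}$. Throughout, $x$ and $y$ denote monomials, and $Q(x)$ is the total exponent of $a$ and $b$ in $x$. We extend every function of the state linearly to polynomials. In particular, $\hat c$ is the extension of $x\mapsto c(Q(x))$. A job that has just been served is represented by
\[
\bar a=r_1\alpha+1-r_1\qquad\text{or}\qquad \bar b=r_2\beta+1-r_2 .
\]
Each visit thus passes through three stages, $\alpha\to a\to\bar a$ or $\beta\to b\to\bar b$. The differences between stages are
\begin{align*}
e_1&=a-\alpha,& d_1&=a-\bar a,& g_1&=\alpha-\bar a,\\
e_2&=b-\beta,& d_2&=b-\bar b,& g_2&=\beta-\bar b,
\end{align*}
and the three ways to interchange the stages of two jobs are
\[
D=a\bar b-\bar ab,\qquad H=\alpha b-a\beta,\qquad K=\alpha\bar b-\bar a\beta .
\]
Expanding gives $e_i=d_i-g_i$ and
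\begin{equation}\label{eq:alg}
\begin{gathered}
D=bd_1-ad_2=\bar bd_1-\bar ad_2,\qquad H=ae_2-be_1=\alpha e_2-\beta e_1,\\
K-D=\bar ae_2-\bar be_1,\qquad H-K=\alpha d_2-\beta d_1 .
\end{gathered}
\end{equation}

Under an allocation $u$, the generator of the system is $\cR+\cS^u$, where
\[
\cR=\gamma_1e_1\,\partial_\alpha+\gamma_2e_2\,\partial_\beta,\qquad
\cS^ux=-\mu u_1\frac xa\,d_1-\mu u_2\frac xb\,d_2 .
\]
Here and below, a term with coefficient zero is omitted. The operator $\cR$ obeys the product rule, with $\cR\bar a=\kappa_1e_1$ and $\cR\bar b=\kappa_2e_2$. Let $\cS$ be the linear operator that uses the FP-1 allocation at each monomial. The cost $V_t$ of FP-1 over a horizon $t$ satisfies, for every polynomial $p$,
\begin{equation}\label{eq:back}
\dot V_t(p)=\hat c(p)+V_t\big((\cR+\cS)p\big),\qquad V_0=0 .
\end{equation}

\begin{lemma}\label{lem:verify}
(i) If $V_t(xD)$, $V_t(xd_1)$ and $V_t(xd_2)$ are nonnegative for all $x$ and all $t\le T$, then FP-1 minimizes \eqref{eq:obj} from every state.

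(ii) If $V_T(xD)<0$ and FP-1 leaves a class 2 job waiting in state $xab$, then it is not optimal from that state. This remains true for $T=\infty$, in the presence of lower-ranked classes, and for linear cost and finite $T$ with Poisson arrivals.
\end{lemma}
\noindent\textit{Proof.} See Section~\ref{sec:lemmas}.

\medskip
A \emph{test} is a polynomial $xp$ with $p\in\{D,H,K,e_2,d_1,d_2,g_1,g_2\}$. Note that $e_1$ is not on this list. A test is \emph{exceptional} if $p=e_2$ and $Q(x)<s$, and \emph{regular} otherwise. For every nondecreasing $c$,
\begin{equation}\label{eq:cost}
\hat c(xp)=\begin{cases}c(Q(x)+1)-c(Q(x))\ge0,&p\in\{e_2,d_1,d_2\},\\ 0,&p\in\{D,H,K,g_1,g_2\}.\end{cases}
\end{equation}

\begin{lemma}\label{lem:closure}
Assume \eqref{eq:H}. If $xp$ is a regular test, then $(\cR+\cS)(xp)$ is a real multiple of $xp$ plus a nonnegative combination of tests of no larger degree.
\end{lemma}
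\noindent\textit{Proof.} See Section~\ref{sec:lemmas}.

\medskip
We also use the following \emph{positivity principle}. If $\dot f=Mf+h$ is a finite linear system in which $M$ has nonnegative off-diagonal entries, $h\ge0$ and $f(0)\ge0$, then $f\ge0$. This holds because $e^{tM}$ has nonnegative entries.

\subsection{Proof of Theorem \ref{thm:main} Part (1)}\label{sec:part1}

We first express the value of an exceptional test through regular tests. Let $Q(x)<s$, and let $m$ and $n$ be the exponents of $\alpha$ and $\beta$ in $x$. Since $\beta e_1=\alpha e_2-H$,
\begin{equation}\label{eq:shift}
\cR(x\beta)=\big(m\gamma_1+(n+1)\gamma_2\big)\,xe_2-m\gamma_1\frac x\alpha H .
\end{equation}
No cost accrues in state $x\beta$. Applying \eqref{eq:back} to this state therefore gives
\begin{equation}\label{eq:key}
\big(m\gamma_1+(n+1)\gamma_2\big)V_t(xe_2)
=\dot V_t(x\beta)+V_t\big(-\cS(x\beta)\big)+m\gamma_1V_t\Big(\frac x\alpha H\Big).
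\end{equation}
The first term on the right equals $\E_{x\beta}[c(Q(t))]$ and is nonnegative. By the definition of $\cS$, the polynomial $-\cS(x\beta)$ is a nonnegative combination of tests $yd_1$ and $yd_2$. Thus $V_t(xe_2)$ is a nonnegative function of $t$ plus a nonnegative combination of values of regular tests of no larger degree.

Now fix a bound on the degree, and let $f(t)$ be the finite vector of the values $V_t(xp)$ of the regular tests within that bound. Apply \eqref{eq:back} to each of them, use \eqref{eq:cost} and Lemma~\ref{lem:closure}, and eliminate the exceptional tests by \eqref{eq:key}. The result is a system $\dot f=Mf+h$ with $f(0)=0$, $h\ge0$ and nonnegative off-diagonal entries in $M$. Hence $f\ge0$. The bound on the degree was arbitrary, so Lemma~\ref{lem:verify}(i) applies for every $T$ and every congestion cost. \qed

\subsection{Proof of Theorem \ref{thm:main} Part (2) and Corollary \ref{cor:linear}}\label{sec:part2}

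\subsubsection{A saturated system}

Fix a priority ranking and a number $z>1$. Suppose that the lowest-ranked class present, $j$, starts with $n$ jobs, all in the primary queue. Call the other jobs \emph{tagged}. They form a Markov chain $Z$ of their own, and in tagged state $y$ they occupy $B(y)=\min\{Q(y),s\}$ servers. We use the congestion cost
\[
c_n(k)=z^{n-s}-z^{n-\max\{k,s\}} .
\]

At least until $n-s$ services have been completed, class $j$ occupies all remaining servers. Consider the \emph{saturated} system in which it does so forever. Given $Z$, class $j$ completions then form a Poisson process with rate $\mu(s-B(Z_\sigma))$ at time $\sigma$. A job completed at time $\sigma$ has not returned by time $t$ with probability $G_j(t-\sigma)$, independently of the others. The number of such completions, minus $Q(Z_t)$, is $n-Q(t)$. Put
\[
\psi(t)=1+(z-1)G_j(t),\qquad \Theta(t)=\exp\Big(s\mu(z-1)\int_0^tG_j(\sigma)\,d\sigma\Big).
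\]
The Poisson generating function gives $\E[z^{n-Q(t)}]=\Theta(t)U_t(y)$ when $Z_0=y$, where
\[
U_t(y)=\E_y\Big[z^{-Q(Z_t)}\exp\Big(-\mu\int_0^tB(Z_\sigma)\big(\psi(t-\sigma)-1\big)\,d\sigma\Big)\Big]\in(0,1].
\]
The number of completions by time $T$ is dominated by a Poisson variable with mean $s\mu T$. By dominated convergence, the original system therefore satisfies
\begin{equation}\label{eq:sat}
\E\int_0^Tc_n(Q(t))\,dt-Tz^{n-s}\longrightarrow-\int_0^T\Theta(t)U_t(y)\,dt\qquad(n\to\infty).
\end{equation}
In our applications the tagged jobs belong to classes 1 and 2 and follow FP-1, so
\begin{equation}\label{eq:U}
\dot U_t(y)=U_t\big((\cR+\cS)y\big)-\mu B(y)\big(\psi(t)-1\big)U_t(y).
\end{equation}

\subsubsection{Necessity of the hazard rate order}

We show that if FP-1 is universally optimal, then $G_1/G_2$ is nondecreasing. The argument does not use $r_1<r_2$. With the labels exchanged it also rules out FP-2, because $G_2/G_1$ starts at $1$ and tends to $(1-r_2)/(1-r_1)<1$.

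Take $j=2$ and one tagged job of class 1. Let $u(t)=U_t(a)$, $v(t)=U_t(\bar a)$ and $w=v-\psi u$. Since $\cR\bar a=\kappa_1a+\lambda_1-\gamma_1\bar a$, equation \eqref{eq:U} becomes
\begin{equation}\label{eq:uv}
u'=\mu w,\qquad v'=\kappa_1u+\lambda_1-\gamma_1v,\qquad u(0)=1/z,\quad v(0)=1 .
\end{equation}
In $b^{n-1}a\bar b$, one of the $n$ class 2 jobs has just been served, which contributes an independent factor $\psi(t)$ to the generating function. The constants in \eqref{eq:sat} cancel, and under the cost $c_n$ we obtain
\begin{equation}\label{eq:limit}
\lim_{n\to\infty}V_T(b^{n-1}D)=\int_0^T\Theta(t)w(t)\,dt .
\end{equation}

Fix $T$ and let $z\to\infty$. Since $v\le1$ and $\psi\ge(1-r_2)z$, equation \eqref{eq:uv} gives $zu\le1/(1-r_2)$. As $G_1'=\lambda_1-\gamma_1G_1$, it follows that $v\to G_1$ and $v'\to G_1'$ uniformly on $[0,T]$. Next,
\[
(zu)'=\mu\psi\,(zv/\psi-zu),\qquad zu(0)=1 .
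\]
The rate $\mu\psi$ tends to infinity, and $zv/\psi$ tends uniformly to $G_1/G_2$, which equals $1$ at zero. Hence $zu\to G_1/G_2$ uniformly. Finally,
\[
w'=(v'-\psi'u)-\mu\psi w,\qquad w(0)=0,
\]
where $v'-\psi'u\to G_2\,(G_1/G_2)'$ and $\psi/z\to G_2$ uniformly. So $\mu zw$ is bounded, and it converges to $(G_1/G_2)'$ uniformly on $[T/2,T]$.

The probability density on $[0,T]$ proportional to $\Theta$ concentrates at $T$ as $z\to\infty$. If $(G_1/G_2)'(T)<0$ for some $T>0$, then \eqref{eq:limit} is negative for large $z$. By Lemma~\ref{lem:verify}(ii), FP-1 is then not universally optimal. \qed

\subsubsection{Linear cost}

Sufficiency in Corollary~\ref{cor:linear} follows from Part (1). For necessity, note that $\E[n-Q(t)]$ is the derivative of $\E[z^{n-Q(t)}]$ at $z=1$. For either linear cost, $\lim_nV_T(b^{n-1}D)$ is therefore the derivative at $z=1$ of the right side of \eqref{eq:limit}. At $z=1$ we have $u=v=\Theta=1$ and $w=0$. So this derivative is $\Delta(T)=(\tilde u(T)+1)/\mu$, where the $z$-derivatives $\tilde u,\tilde v$ of $u,v$ solve the stable system
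\[
\tilde u'=\mu(\tilde v-\tilde u-G_2),\qquad \tilde v'=\kappa_1\tilde u-\gamma_1\tilde v,\qquad \tilde u(0)=-1,\quad\tilde v(0)=0 .
\]
It follows that
\[
\Delta(T)=\tfrac12(\kappa_2-\kappa_1)T^2+O(T^3)\quad(T\to0),\qquad
\Delta(\infty)=\frac{r_2-r_1}{\mu(1-r_1)} .
\]
By Lemma~\ref{lem:verify}(ii), the first formula rules out FP-1 when $\kappa_1>\kappa_2$. The second, with the labels exchanged, always rules out FP-2. \qed

\subsection{Proof of Theorem \ref{thm:main} Part (3)}\label{sec:part3}

Apply Section~\ref{sec:part2} to initial states that contain only two classes. A universally optimal ranking must then be $1,2,\dots,N$, with $\gamma_1\ge\gamma_2\ge\gamma_3$. We may therefore assume this ranking and $\lambda_1>\lambda_2>\lambda_3$. We saturate the system with class $j=3$ and show that the order of classes 1 and 2 should sometimes be reversed.

\emph{Step 1: choice of $z$ and $T$.} For $i=1,2$, let $v_i>0$ solve
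\[
v_i'=\kappa_iv_i/\psi+\lambda_i-\gamma_iv_i,\qquad v_i(0)=1 .
\]
These functions do not depend on $\mu$. As $z\downarrow1$, we have $v_i=1-(z-1)\phi_i+O((z-1)^2)$ in $C^1$ on bounded intervals, where $\phi_i'=\kappa_iG_3-\lambda_i\phi_i$ and $\phi_i(0)=0$. For $\theta>-\min\{\lambda_i,\gamma_3\}$,
\[
\int_0^\infty e^{-\theta t}\phi_i'(t)\,dt=\frac{\kappa_i(\theta+\lambda_3)}{(\theta+\lambda_i)(\theta+\gamma_3)} .
\]
The two transforms are different functions, and both converge and vanish at $\theta=-\lambda_3$. Hence $\phi_1'-\phi_2'$ is positive at some $T>0$. Fix this $T$, and fix $z$ so close to $1$ that
\begin{equation}\label{eq:wron}
(v_1v_2'-v_2v_1')(T)>0 .
\end{equation}

\emph{Step 2: fast service.} Let $\bar U_t$ evaluate a polynomial at the point where
\[
\bar a=v_1(t),\qquad a=v_1(t)/\psi(t),\qquad \bar b=v_2(t),\qquad b=v_2(t)/\psi(t).
\]
The corresponding values of $\alpha$ and $\beta$ start at $1$ and satisfy $\alpha'=\gamma_1(a-\alpha)$ and $\beta'=\gamma_2(b-\beta)$. So $\bar U_t$ is positive on monomials, and $\bar U_0=U_0$.

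Substitute $\bar U$ into \eqref{eq:U}. The terms containing $\mu$ cancel, because $\bar a=\psi a$ and $\bar b=\psi b$ at the evaluation point. The only residual comes from the time derivatives of $a$ and $b$. It is bounded independently of $\mu$ and vanishes when $Q(y)=0$. The tagged chain spends expected time $O(1/\mu)$ in states with $Q>0$, since the expected number of tagged services is finite and independent of $\mu$. The Feynman--Kac formula thus gives
\begin{equation}\label{eq:fast}
U_t(y)=\bar U_t(y)+O(1/\mu),
\end{equation}
uniformly over $t\le T$ and $\deg y\le s+1$.

\emph{Step 3: reversal.} For $\deg x\le s-1$, put $W_t(x)=U_t(xD)$. In the states that make up $xD$, all tagged jobs in the primary queue are in service. So \eqref{eq:alg} gives $\cS(xD)=D\,\cS x-\mu xD$, and \eqref{eq:U} gives
\[
\dot W_t(x)=W_t\big((\cR+\cS)x\big)-\mu\big[1+(Q(x)+1)(\psi(t)-1)\big]W_t(x)+U_t(x\,\cR D),\qquad W_0=0 .
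\]
The killing rate in this equation lies in $[\mu,\mu sz]$. By \eqref{eq:fast}, the source term equals
\[
\bar U_t(x)\,\frac{(v_1v_2'-v_2v_1')(t)}{\psi(t)}+O(1/\mu).
\]
Its absolute value is at most a constant $C$. By \eqref{eq:wron}, there are $\delta,\eta>0$ such that it is at least $\delta$ on $[T-2\eta,T]$, for all such $x$ and all large $\mu$. For $t\in[T-\eta,T]$ and large $\mu$, the Feynman--Kac formula yields
\[
W_t(x)\ge\frac{\delta(1-e^{-\mu sz\eta})}{\mu sz}-\frac{Ce^{-\mu\eta}}{\mu}\ge\frac{\delta}{2\mu sz}.
\]
Moreover, $|W_t(x)|\le1$ throughout, and $\Theta(T-\eta/2)/\Theta(T-\eta)$ grows exponentially in $\mu$. Hence $\int_0^T\Theta(t)W_t(a^{s-1})\,dt>0$ for all large $\mu$. By \eqref{eq:sat}, $V_T(a^{s-1}D)<0$ under the cost $c_n$ when sufficiently many class 3 jobs are present. The class 2 job waits in state $a^sb$, so Lemma~\ref{lem:verify}(ii) completes the proof. \qed

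\section{Proof of Theorem \ref{thm:open}}

Condition on the arrivals, and let $\varphi$ be nondecreasing with $\varphi(0)=0$. For $Q(y)\ge s$, let $W_t(y)$ be the expectation of $\varphi(Q(T))\one\{\tau>T\}$ under FP-1, given that the backlog has not been cleared by time $T-t$ and the state is then $y$. Put $W_t(y)=0$ for $Q(y)<s$. We claim that $W_t$ is nonnegative on all tests.

Call a test \emph{interior} if all its monomials have $Q\ge s$, and consider first a test $xp$ that is not interior. If $p\in\{D,H,K,g_1,g_2\}$, all its monomials have the same $Q$, so $W_t(xp)=0$. If $p\in\{e_2,d_1,d_2\}$, the monomials with negative coefficients have the smaller $Q$, so $W_t(xp)\ge0$.

Interior tests are regular, and they are nonnegative at $t=0$ by \eqref{eq:cost}. Between arrivals they satisfy $\dot W_t(xp)=W_t((\cR+\cS)(xp))$. By Lemma~\ref{lem:closure}, the positivity principle applies, with the other tests acting as nonnegative sources. At an arrival, the value of an interior test $xp$ is replaced by that of the test $axp$ or $bxp$. This proves the claim.

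As in the proof of Lemma~\ref{lem:verify}(i), FP-1 now minimizes $W_t(\cS^uy)$ over allocations. So $W_{T-t}$, evaluated along the state process stopped at $\tau$, is a submartingale under every policy and a martingale under FP-1. Thus FP-1 minimizes $\E\varphi(Q(T)\one\{\tau>T\})$ for every $\varphi$. Taking $\varphi(k)=\one\{k\ge1\}$ gives the statement about $\tau$. \qed

\section{Proof of Theorem \ref{thm:general}}

We condition on the sequence $(\xi_k)$ and allow competing policies to know it. The proof is by induction on the number of services that remain.

\subsection{Sufficiency}

We need one further polynomial,
\[
F=\kappa_2\bar ae_2-\kappa_1\bar be_1,\qquad\text{for which}\qquad
\cR F=-\gamma_1F+(\gamma_1-\gamma_2)\kappa_2\bar ae_2 .
\]
Let $\cC$ be the convex cone generated by the polynomials $xp$ with $p\in\{D,H,K,F,e_2\}$. It is closed under multiplication by polynomials with nonnegative coefficients. By the formula above and \eqref{eq:R} below, $\cR$ plus a large multiple of the identity preserves the cone spanned by the generators of any bounded degree. Hence $P_\xi=e^{\xi\cR}$ preserves $\cC$. This operator lets the return queues run for a time $\xi$, and it is multiplicative.

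Fix $k$ and a nondecreasing $\varphi$ with $\varphi(0)=0$. Let $W_\ell(y)$ be the expectation of $\varphi(Y_k)$ under FP-1 when $k-\ell$ services have been completed, the server is free and the state is $y$. Then $W_0(y)=\varphi(Q(y)+1)$. This function is nonnegative on $\cC$, by \eqref{eq:cost} and, for $F$, by $\kappa_1\le\kappa_2$.

Suppose that $W_{\ell-1}\ge0$ on $\cC$. Write $\xi=\xi_{k-\ell+1}$ and $P=P_\xi$, and define
\[
\cA(p)=W_{\ell-1}(\bar a\,Pp),\qquad \cB(p)=W_{\ell-1}(\bar b\,Pp).
\]
Thus $\cA(x)$ is the value of serving class 1 in state $xa$, and $\cB(x)$ is the value of serving class 2 in state $xb$. Both are nonnegative on $\cC$, and
\begin{equation}\label{eq:choice}
\cB(xa)-\cA(xb)=W_{\ell-1}(D\,Px)\ge0 .
\end{equation}
We have $W_\ell(xa)=\cA(x)$, and $W_\ell(xb)=\cB(x)$ if $a\nmid x$. If $Q(y)=0$, conditioning on the first return gives $W_\ell(\cR y)=0$. We verify $W_\ell(xp)\ge0$ for each generator of $\cC$.

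\emph{Case 1: $a\mid x$.} For all five choices of $p$, we have $W_\ell(xp)=\cA((x/a)p)\ge0$.

\emph{Case 2: $a\nmid x$ and $p\in\{D,H\}$.} Here
\[
W_\ell(xD)=W_{\ell-1}\big((\bar aP\bar b-\bar bP\bar a)Px\big),\qquad
W_\ell(xH)=W_{\ell-1}\big((\bar bP\alpha-\bar aP\beta)Px\big).
\]
Let $\pi_i=e^{-\gamma_i\xi}$ and $\theta_i=\int_0^\xi e^{-\gamma_it}\,dt$, so that $\pi_1\le\pi_2$ and $\theta_1\le\theta_2$. We have $P\alpha=\pi_1\alpha+(1-\pi_1)a$ and $P\bar a=\bar a+\kappa_1\theta_1e_1$, and likewise for class 2. Therefore
\begin{align*}
\bar aP\bar b-\bar bP\bar a&=\theta_1F+(\theta_2-\theta_1)\kappa_2\bar ae_2,\\
\bar bP\alpha-\bar aP\beta&=\pi_1K+(1-\pi_1)D+(\pi_2-\pi_1)\bar ae_2,
\end{align*}
and both belong to $\cC$.

\emph{Case 3: $x=by$ with $a\nmid y$, and $p\in\{K,F,e_2\}$.} The polynomials $K$ and $e_2$ do not contain $a$, so for them $W_\ell(xp)=\cB(yp)\ge0$. The only term of $F$ that contains $a$ is $-\kappa_1\bar ba$. By \eqref{eq:choice},
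\[
W_\ell(xF)=\cB(yF)+\kappa_1\big[\cB(y\bar ba)-\cA(y\bar bb)\big]\ge0 .
\]

\emph{Case 4: $x=\alpha^m\beta^n$ and $p\in\{K,F,e_2\}$.} Apply $W_\ell$ to \eqref{eq:shift} and to its counterpart
\[
\cR(x\alpha)=\big((m+1)\gamma_1+n\gamma_2\big)xe_1+n\gamma_2\frac x\beta H .
\]
The left sides have value zero, and Case 2 gives the sign of the terms containing $H$. Hence $W_\ell(xe_2)\ge0\ge W_\ell(xe_1)$ whenever $Q(x)=0$. Since $x\bar a$ and $x\bar b$ are mixtures of such states, $W_\ell(xF)\ge0$. The identity $K=D+\bar ae_2-\bar be_1$ and Case 2 then give $W_\ell(xK)\ge0$.

This completes the induction. By \eqref{eq:choice}, FP-1 satisfies the dynamic programming equation at every stage, so it minimizes $\E\varphi(Y_k)$.

For the total cost, let $Y_k(t)$ be the value of $Y_k$ when $\xi_k$ is replaced by $t\le\xi_k$ and all decisions are unchanged. Then
\[
\int_0^\infty c(Q(t))\,dt=\sum_{k\ge1}\int_0^{\xi_k}c(Y_k(t))\,dt ,
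\]
and FP-1 minimizes the expectation of every integrand on the right.

\subsection{Necessity}

Let class $i$ have priority over class $j$. If \eqref{eq:H} fails, then for either ranking $G_i/G_j$ is strictly decreasing on some interval. Choose $\xi$ and $n$ so that $[(n-1)\xi,n\xi]$ lies in it. Let every service last $\xi$, and start with one class $i$ job and $n$ class $j$ jobs, all in the primary queue.

Then $Y_{n+1}\le1$ exactly when no job returns before time $(n+1)\xi$. Under the fixed priority, this event has probability $G_i(n\xi)G_j((n-1)\xi)\cdots G_j(0)$. Exchanging the first two services replaces the first two factors by $G_j(n\xi)G_i((n-1)\xi)$, which is strictly larger. \qed

\section{Proof of Proposition \ref{prop:examples}}

In each part we find $x$ with $V(xD)<0$ and apply Lemma~\ref{lem:verify}(ii). The values involved are continuous in the return probabilities on $[0,1)$, so we may work at limiting values of these probabilities.

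\subsection{Proof of Proposition \ref{prop:examples} Part (1)}

Take $r_1=r_2=r$, scale time so that $\gamma_2=1$, and write $\gamma=\gamma_1<1$. Let $x=\beta^4$, and let $M(t)$ count the jobs in both queues. Then
\[
Q=M\one\{Q=0\}+M\one\{Q>0\}-(q_1^r+q_2^r).
\]
While $Q>0$, the count $M$ falls by one at rate $\mu(1-r)$. The expected integral of the second term thus depends only on the law of $M(0)$, which is the same for $xa\bar b$ and $x\bar ab$. The expected integral of the third term is also the same for both, since a job has the same expected number of future returns just before and just after a service. Hence
\[
V_\infty(xD)=J(xD),\qquad J(y)=\E_y\int_0^\infty M(t)\one\{Q(t)=0\}\,dt .
\]

Let $\Gamma(y)$ be the total return rate in state $y$. An idle period in a nonempty state $y$ contributes $M(y)/\Gamma(y)\le1/\gamma$ to $J$ in expectation. Call a completion \emph{early} if the return queue is nonempty just before it. Given the numbers of visits of the jobs, each transition is an early completion with conditional probability at most $\mu/\gamma$. The number of transitions is at most twice the total number of visits, whose law has all moments and does not depend on $\mu$. Paths with two or more early completions therefore have probability $O(\mu^2)$ and contribute $O(\mu^2)$ to $J$.

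Now consider a path with at most one early completion, started from a monomial $y$ of $xD$. While the class 1 job remains in the system, every class 2 completion is early. So at some first moment, exactly three jobs remain and all are of class 2. If the return queue is nonempty at that moment, the last completion was early, and all returns occur before the next one. In either case the path reaches $b^3$.

An idle period before that time begins with a completion made while at least two jobs are in the return queue. This is the one early completion. It must also be the first completion, since a completion that is not early leaves at most one job in the return queue. As $Q(y)=1$, such an idle period occurs exactly when the very first transition is a completion. Writing $y'$ for the random state after that completion, we obtain
\[
J(y)=J(b^3)+\frac{\mu}{\Gamma(y)}\,\E\frac{M(y')}{\Gamma(y')}+O(\mu^2).
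\]
Summing over $xD=r\,xa\beta+(1-r)xa-r\,x\alpha b-(1-r)xb$ gives
\[
\frac{J(xD)}\mu=\frac{6r^2}{5+\gamma}\Big(\frac15-\frac1{4+\gamma}\Big)
+r(1-r)\Big(\frac{5\gamma}{4(4+\gamma)^2}-\frac1{20}\Big)+O(\mu).
\]
Both brackets are negative, the second because $(4+\gamma)^2-25\gamma=(1-\gamma)(16-\gamma)>0$. Choose $\mu$ small, and then $r_1$ slightly below $r_2$. FP-1 is not optimal from $ab\beta^4$. \qed

\subsection{Proof of Proposition \ref{prop:examples} Parts (2) and (3)}

Let $\mu=1$ and $\gamma_1=\gamma_2=0.55$. For Part (2), let $x$ consist of $n$ class 3 jobs in the return queue, with $\gamma_3=0.9/n$. For Part (3), let $x=1$, and let class 2 jobs arrive at rate $0.9$.

Take $r_1=0$, so that $xD=xa\bar b-xb$, and serve each class in order of arrival. In both systems, the job initially in service completes at a time $\xi\sim\mathrm{Exp}(1)$. With probability $1-r_2$ the distinguished class 2 job does not return, and the two queue lengths agree. Otherwise it returns at a time $X\sim\mathrm{Exp}(0.55)$ in the first system and at time $\xi+X$ in the second. Thus $V(xD)=r_2\Delta$, where $\Delta$ is the expected cost difference between these two scenarios.

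Evaluate $\Delta$ with all return probabilities set to zero. The extra visit then raises the queue length by one until the enlarged queue first empties. Let $n\to\infty$ in Part (2) and $T\to\infty$ in Part (3). In Part (2), the class 3 returns are a thinning of a Poisson process with rate $0.9$, and they converge to it. So in both parts, dominated convergence reduces the comparison to an $M/M/1$ queue with arrival rate $0.9$.

In that queue, an extra job that finds $k$ jobs present costs $10(k+1)$. Started from $k$ jobs, the mean queue length at time $X$ is $m(k)=k-\frac2{11}+2^{-k}$, the solution with linear growth of
\[
0.55\,\big(m(k)-k\big)=0.9\,\big(m(k+1)-m(k)\big)+\one\{k>0\}\big(m(k-1)-m(k)\big).
\]
The number $A$ of arrivals during $\xi$ satisfies $\E A=0.9$ and $\E2^{-A}=20/29$. Hence
\[
\Delta\to10\big(m(1)-\E m(A)\big)=10\Big(\frac35-\frac{20}{29}\Big)<0 .
\]
Fix a large $n$ or $T$. In Part (2), choose $r_3>0$ small, and then $r_2>0$ small enough that $\kappa_2\le\kappa_3$. In Part (3), choose $r_2>0$ small. In both parts, finally choose $r_1\in(0,r_2)$ small. The stated orderings hold, and $V(xD)<0$. \qed

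\section{Proofs of Supplementary Lemmas}\label{sec:lemmas}

\noindent\textit{Proof of Lemma~\ref{lem:verify}.}
(i) In state $y$, we have $V_t(\cS^uy)=-\mu(u_1I_1+u_2I_2)$, where $I_1=V_t((y/a)d_1)$ and $I_2=V_t((y/b)d_2)$ are nonnegative whenever they are defined. If $y=xab$, then $I_1-I_2=V_t(xD)\ge0$ by \eqref{eq:alg}. So FP-1 minimizes $V_t(\cS^uy)$ over allocations. Let $X_t$ be the state process. By \eqref{eq:back}, $V_{T-t}(X_t)+\int_0^tc(Q(\sigma))\,d\sigma$ is a submartingale under every admissible policy. Comparing times $0$ and $T$ proves optimality.

(ii) In state $xab$, move one server from class 1 to class 2 until the first transition or time $\eta$, whichever comes first, and then follow the fixed priority. This changes $\cS(xab)$ by $\mu x(bd_1-ad_2)=\mu xD$. The cost changes by $\mu\eta V_T(xD)+o(\eta)$, which is negative for small $\eta$. The same calculation applies in the other settings listed. \qed

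\medskip
\noindent\textit{Proof of Lemma~\ref{lem:closure}.}
We begin with the returns. By the product rule, $\cR(xp)=p\,\cR x+x\,\cR p$. The first term has the required form, because $\cR x$ is a multiple of $x$ plus a nonnegative combination of monomials. For the second term,
\begin{gather*}
\cR D=\kappa_2ae_2-\kappa_1be_1,\qquad \cR H=\gamma_1be_1-\gamma_2ae_2,\\
\cR K=\gamma_1\bar be_1+\kappa_2\alpha e_2-\kappa_1\beta e_1-\gamma_2\bar ae_2 .
\end{gather*}
Eliminate $e_1$ with \eqref{eq:alg}. Together with the remaining cases, this gives
\begin{equation}\label{eq:R}
\begin{aligned}
\cR D&=\kappa_1H+(\kappa_2-\kappa_1)\,ae_2,\\
\cR H&=-\gamma_1H+(\gamma_1-\gamma_2)\,ae_2,\\
\cR K&=-\gamma_1K+\gamma_1D+\kappa_1H+\big[(\kappa_2-\kappa_1)\alpha+(\gamma_1-\gamma_2)\bar a\big]e_2,\\
\cR e_2&=-\gamma_2e_2,\qquad \cR d_i=\kappa_i(g_i-d_i),\qquad \cR g_i=\lambda_i(d_i-g_i).
\end{aligned}
\end{equation}
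Under \eqref{eq:H}, the only negative coefficient in each formula is that of the polynomial on the left.

We turn to the services. Let $i$ and $j$ be the exponents of $a$ and $b$ in $x$. FP-1 uses $u_1=\min\{i,s\}$ and $u_2=\min\{j,(s-i)^+\}$. Define $\cS^+x$ in the same way as $\cS x$, but with $u_2$ replaced by $u_2^+=\min\{j,(s-i-1)^+\}$. This describes the service of the jobs in $x$ when one extra job is ranked between the two classes. That extra job is served exactly when $\chi=\one\{i<s\}$ equals $1$. Hence
\[
\cS(xa)=a\,\cS^+x-\mu\chi\,xd_1,\qquad \cS(xb)=b\,\cS^+x-\mu\chi\,xd_2 .
\]
Ranking the extra class 2 job last instead gives the equivalent formula
\[
\cS(xb)=b\,\cS x-\mu\chi'\,xd_2,\qquad \chi'=\one\{Q(x)<s\}.
\]
Also, $\cS$ commutes with multiplication by $\alpha$, $\beta$, $\bar a$ and $\bar b$. Using \eqref{eq:alg}, we obtain
\begin{align*}
\cS(xD)&=D\,\cS^+x-\mu\chi\,xD,\\
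\cS(xH)&=H\,\cS^+x-\mu\chi\,xH+\mu\chi\,xK,\\
\cS(xd_1)&=d_1\,\cS^+x-\mu\chi\,xd_1+\mu(u_2-u_2^+)\frac xb\,\bar ad_2,\\
\cS(xd_2)&=d_2\,\cS x-\mu\chi'\,xd_2,\\
\cS(xe_2)&=e_2\,\cS x-\mu\chi'\,xd_2,\\
\cS(xp)&=p\,\cS x\qquad\text{for }p\in\{K,g_1,g_2\}.
\end{align*}
Each of $\cS x$ and $\cS^+x$ is a multiple of $x$ plus a nonnegative combination of monomials. Every term above therefore has the required form, except $-\mu\chi'xd_2$ in $\cS(xe_2)$. That term vanishes when the test is regular. No formula raises the degree. \qed

\end{document}
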